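# The price of holding out attributes in a mixture of product distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that when each attribute is observed with probability $p$, a small KL-divergence $\epsilon$ between two mixtures of $k$ product distributions can shrink to $\epsilon^{2-p}$ and, up to logarithmic factors, no further. For every fixed $k\ge2$ and $p$, learning such a mixture over $n$-bit vectors from these incomplete examples has sample complexity $\tilde\Theta(n/\epsilon^{2-p})$.

## 1 Introduction

A model of a distribution is often fitted, or checked, on only some of the attributes. Sometimes the others were never recorded, and sometimes the algorithm sets them aside on purpose. In both cases the divergence between the model and the truth looks smaller than it is, and one would like to know by how much.

Suppose that each attribute is kept independently with probability $p$. There are two easy extremes. The Kullback-Leibler (KL) divergence between two product distributions is multiplied, on average, by exactly $p$. For arbitrary distributions almost everything can be lost, since a parity constraint is invisible unless all of its attributes are kept.

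Mixtures of product distributions lie between these extremes. Freund and Mansour [FM99] learn a mixture of two products by splitting the attributes into random halves, choosing a model for each half by its likelihood on that half, and merging the results. Their method suggests a question that does not seem to have been asked. *If two mixtures are close on a random half of the attributes, how close are they on all of them?*

In this work we answer the question for any number $k$ of components and any $p$. If the expected KL-divergence on the kept attributes is $\epsilon\le1$, then the full divergence is at most $\epsilon^{1/(2-p)}$ times a polylogarithmic function of $1/\epsilon$. The bound does not depend on the number of attributes or on their alphabets, and it assumes nothing about weights, biases or separation. The exponent is optimal already for $k=2$, and for $k\ge3$ and $p<1$ some logarithmic factor is necessary. Thus the exponent changes when a second component is added, and never changes again.

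This determines the statistical cost of missing attributes. Take $p=1/2$. Two mixtures that can be told apart with $m$ complete examples can be told apart with $\tilde O(m^{3/2})$ incomplete ones, and some pairs need order $m^{3/2}$. The sample complexity of learning in KL-divergence rises from $\tilde\Theta(n/\epsilon)$ to $\tilde\Theta(n/\epsilon^{3/2})$. In contrast, the variation distance shrinks only by a constant factor. These results concern information only; our estimator is not computationally efficient.

The main difficulty is that the components of the two mixtures may nearly cancel, so they cannot be compared one at a time. Our proof never matches components. It fixes one point and finds a set of attributes that retains the evidence at that point, using three tools. An algebraic identity shows that a few blocks of attributes witness any failure to cancel. A distribution that switches between the components bounds the coefficients of this identity. A fair division theorem supplies a set of attributes on which every component receives its proportional share of the log-likelihood.

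The computational study of distribution learning goes back to Kearns et al. [KMR+94]. Polynomial algorithms for mixtures of products were given in [FM99, CGG01] for two components and in [FOS08] for any fixed number. The closest result to ours that we know is due to Chen and Moitra [CM19]. They show that two binary mixtures at variation distance $\epsilon$ differ by $\mathrm{poly}(n,1/\epsilon,2^k)^{-O(k)}$ in a moment of order at most $2k$. Such moments can be estimated from incomplete examples, so this gives an inequality of our type, with a loss that depends on $n$ and an exponent that grows with $k$. We remove the first dependence and find the exact exponent.

The same observation model has been studied for other tasks. These include population recovery, where sharp exponents for estimating point probabilities are known [PSW17], clustering Gaussian mixtures [Eve26], and learning halfspaces [KWM27]. Kontorovich [Kon26] bounds the effect of thinning on divergences between product measures, in the direction opposite to ours. Reverse data processing inequalities for the Hellinger distance are known when the channel may be chosen to suit the two distributions (see [CL26]), whereas our channel is fixed.

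The individual tools have earlier sources. Cancelling one component per attribute is a multilinear form of Prony's annihilating polynomial, and is familiar from identifiability proofs such as that of [CM19]. The switching distribution is the fixed-share mixture of Herbster and Warmuth [HW98]. The division theorem is due to Stromquist and Woodall [SW85]. Our lower bounds hide a rare component, as in sparse mixture detection [DJ04].

Section 2 sets up the model, and Section 3 describes the estimator and the plan of the analysis. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2 Model and Notation

### 2.1 Notation

Distributions are defined on a product of $n$ finite alphabets. For a set $S$ of attributes, $P_S$ is the marginal of $P$ on $S$, and $P_S(x)$ is its value at $x_S$. A *$p$-random set* contains each attribute independently with probability $p$. We write $[N]=\{1,\dots,N\}$ and $y_+=\max\{y,0\}$, and logarithms are natural. Throughout, $0<p\le1$. The letter $C$ denotes constants that depend only on $k$ and $p$. The notation $\tilde O,\tilde\Theta$ hides such constants and polylogarithmic factors.

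### 2.2 Mixtures and divergences

A *$k$-mixture* is a convex combination of $k$ product distributions. Besides $KL(P\|Q)=E_P[\ln(P/Q)]$ we use

$$TV=\frac12\sum_x|P-Q|,\qquad h=1-\sum_x\sqrt{PQ},\qquad \Delta=\frac12\sum_x\frac{(P-Q)^2}{P+Q},\qquad \chi^2=\sum_x\frac{(P-Q)^2}{Q}.$$

The Hellinger distance $\sqrt h$ is a metric, $\Delta\le1$, and the following relations are standard:

$$h\le\Delta\le2h\le KL\le\chi^2,\qquad h\le TV\le\sqrt{2h}.\tag{1}$$

For each of these divergences $D$ we define

$$D_p(P,Q)=E_S\,[D(P_S,Q_S)],$$

where $S$ is a $p$-random set. This is the divergence between the two laws of the pair $(S,x_S)$. By the data processing inequality it is nondecreasing in $p$.

### 2.3 Learning from incomplete examples

For learning we take the domain to be $\{-1,+1\}^n$. An *incomplete example* from $P$ is a pair $(S,x_S)$, where $x\sim P$ and $S$ is a fresh, independent $p$-random set. The learner receives $m$ independent incomplete examples from an unknown $k$-mixture $P$. With probability $1-\delta$ it must output a distribution $\hat Q$ on complete vectors with $KL(P\|\hat Q)\le\epsilon$.

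## 3 The Estimator

### 3.1 Overview

The exponent comes from the following example. Let $Q$ be a product distribution in which each attribute is rarely $+1$, and the vector $(-1,\dots,-1)$ has probability $w$. Obtain $P$ by mixing in a point mass of weight $w$ at that vector. Its probability roughly doubles, so the divergence is of order $w$.

Now keep a fraction $p$ of the attributes. The extra mass is still about $w$, but it sits on a background of probability about $w^p$. The divergence falls to about $w^2/w^p$. We will show that no arrangement of $k$ components hides a difference much better than this.

### 3.2 Description of the estimator

Let $Z=2m(k+2n)$. Let $\mathcal C$ be the class of $k$-mixtures in which every weight, and the probability of each value of each attribute in each component, is a positive multiple of $1/Z$. Then $|\mathcal C|\le Z^{k(n+1)}$. Given incomplete examples with observed sets $S_1,\dots,S_m$, the estimator outputs

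$$\hat Q\in\arg\max_{Q\in\mathcal C}\ \prod_{t=1}^m Q_{S_t}(x^t).$$

The analysis has three steps.

1. Closeness on incomplete examples implies closeness on complete ones. (Sections 4.1–4.5 prove this for $\Delta$.)
2. The KL-divergence exceeds $\Delta$ by a polylogarithmic factor, plus a contribution from very large likelihood ratios. (Section 4.6 bounds this contribution in terms of $KL_p$.)
3. The output $\hat Q$ is close to $P$ on incomplete examples, and very large likelihood ratios contribute little. (This is shown in Section 4.7.)

## 4 Proof of the upper bounds

### 4.1 Grouping the attributes

Fix two $k$-mixtures $P$ and $Q$. Let $r=2k$ and let $R_1,\dots,R_r$ be all of their components. Write

$$M=\frac{P+Q}2=\sum_j\pi_jR_j,\qquad \mu=\frac{P-Q}2=\sum_jc_jR_j .$$

Here $\pi$ is a probability vector, $|\mu|\le M$, $TV=\sum_x|\mu|$ and $\Delta=\sum_x\mu^2/M$.

Through Section 4.6 we may assume that every $R_j$ is positive everywhere. To see this, resample each attribute uniformly with probability $\eta$. This preserves $k$-mixtures and does not increase any $D_p$. The theorems then follow by letting $\eta\to0$, because $TV$ and $\Delta$ are continuous and $KL$ is lower semicontinuous.

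Partition the attributes into $N$ numbered blocks, some of which may be empty. Through Section 4.6, a subscript $i\in[N]$ denotes the marginal on block $i$, and a subscript $T\subset[N]$ the marginal on the union of the blocks in $T$. Thus $R_{j,T}=\prod_{i\in T}R_{j,i}$. We write $\bar T=[N]\setminus T$. An *interval* in $[N]$ is a set of consecutive indices.

In a *random partition* each attribute chooses its block uniformly and independently. The blocks in a fixed set $T$ then form a $(|T|/N)$-random set, so

$$E\,[D(P_T,Q_T)]\le D_p(P,Q)\qquad\text{whenever }|T|\le pN.\tag{2}$$

### 4.2 Cancelling the components

For $J\subset[N]$ with $|J|<r$, let $g_J(i)=1+|\{t\in J:t<i\}|$. Let $G^J$ be the product distribution that generates block $i$ from component $g_J(i)$. It starts with $R_1$ and moves to the next component after each block of $J$.

**Lemma 4.1** *For every $U\subset[N]$ and every $x$,*

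$$\mu(x)=\sum_{J\subset\bar U,\ |J|<r}\ \sum_{W\subset J}(-1)^{|J\setminus W|}\ \mu_{U\cup W}(x)\ G^J_{\overline{U\cup W}}(x).$$

*The sum has at most $(2N+1)^{r-1}$ terms.*

**Proof:** Let $a_{j,i}=R_{j,i}(x)$. All block indices in this proof range over $\bar U$, except that $i_0=0$. For $j,s\in[r]$, telescoping gives

$$\prod_{i>i_{s-1}}a_{j,i}=\prod_{i>i_{s-1}}a_{s,i}+\sum_{i_s>i_{s-1}}\Big(\prod_{i_{s-1}<i<i_s}a_{s,i}\Big)(a_{j,i_s}-a_{s,i_s})\prod_{i>i_s}a_{j,i}.$$

Apply this with $s=1$, then to the last product with $s=2$, and so on up to $s=r$. Each term with $r$ selected blocks contains $\prod_{s=1}^r(a_{j,i_s}-a_{s,i_s})$, which vanishes because of its factor $s=j$. Since $g_J(i_s)=s$ for $J=\{i_1<i_2<\cdots\}$, what remains is

$$\prod_{i\in\bar U}a_{j,i}=\sum_{J\subset\bar U,\ |J|<r}\ \prod_{i\in J}(a_{j,i}-a_{g_J(i),i})\prod_{i\in\bar U\setminus J}a_{g_J(i),i}.$$

Expand the product over $J$, letting $W$ be the set of factors from which $a_{j,i}$ is taken. Multiply by $c_jR_{j,U}(x)$ and sum over $j$. The number of terms is at most $\sum_{t<r}\binom Nt2^t\le(2N+1)^{r-1}$. $\square$

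The identity already settles the variation distance.

**Corollary 4.2** *For any two $k$-mixtures, $TV\le(2\lceil2k/p\rceil+1)^{2k-1}\,TV_p$.*

**Proof:** Use a random partition into $N=\lceil r/p\rceil$ blocks, and take $U=\emptyset$. The term $(J,W)$ has $L_1$ norm $TV(P_W,Q_W)$, and $|W|\le pN$. Apply the triangle inequality and (2). $\square$

### 4.3 Switching between the components

For $\Delta$ we need pointwise bounds, and $G^J(x)$ may be far larger than every $R_j(x)$. We therefore compare everything with one distribution that nearly dominates each component on each interval. Let $\Lambda=erN$.

**Lemma 4.3** *There are a probability distribution $K$ and positive functions $\kappa_1,\dots,\kappa_N$ with $K=\prod_i\kappa_i$ such that the following holds, where $\kappa_I=\prod_{i\in I}\kappa_i$. For every interval $I$, every $j$ and every $x$,*

$$R_{j,I}(x)\le\Lambda\,\kappa_I(x).$$

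**Proof:** We use the construction of [HW98]. Draw $z_1$ uniformly from $[r]$. For $i>1$, draw $z_i$ uniformly with probability $1/N$, and otherwise set $z_i=z_{i-1}$. Generate block $i$ from $R_{z_i}$. Let $K$ be the resulting distribution, and let $\kappa_i(x)$ be the conditional probability of block $i$ given the earlier blocks.

For an interval $I$, the product $\kappa_I(x)$ is the conditional probability of the blocks in $I$ given the blocks before $I$. Whatever those earlier blocks contain, the probability that $z_i=j$ throughout $I$ is at least $\frac1{rN}(1-\frac1N)^{N-1}\ge1/\Lambda$. $\square$

### 4.4 Choosing a representative set of blocks

We use the following theorem of Stromquist and Woodall [SW85]. *Given $d$ non-atomic probability measures on a real interval and a number $q\in[0,1]$, there is a union of at most $d$ subintervals that has measure exactly $q$ under each of them.*

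**Lemma 4.4** *For every $x$ and $q\in[0,1]$ there is a set $U\subset[N]$, which is a union of at most $r+1$ intervals, such that $|U|\le qN+2r+2$ and, for all $j$,*

$$\frac{R_{j,U}(x)}{\kappa_U(x)}\le\Lambda^{2r+2}\Big(\frac{R_j(x)}{K(x)}\Big)^q .$$

**Proof:** Let $v_j$ be the step function on $[0,N]$ that equals $\ln(R_{j,i}(x)/\kappa_i(x))$ on the cell $(i-1,i)$. By Lemma 4.3, $v_j\le\ln\Lambda$.

Apply the theorem to the uniform measure and to the $r$ measures with densities proportional to $1+\ln\Lambda-v_j$. We get a union $F$ of at most $r+1$ real intervals, of total length $qN$, such that for all $j$,

$$\int_Fv_j=q\int_0^Nv_j=q\ln\frac{R_j(x)}{K(x)}.$$

Let $U$ consist of the cells that meet $F$. At most $2r+2$ of them are not contained in $F$. Completing these cells adds at most $2r+2$ to the length and at most $(2r+2)\ln\Lambda$ to each integral. $\square$

### 4.5 Bounding the Hellinger distance

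The next lemma is the heart of the argument. It holds for every partition, and the family of sets in it does not depend on $P$ or $Q$.

**Lemma 4.5** *Suppose that $q=p-(3r+1)/N\ge0$. Let $\mathcal F$ be the family of sets $T\subset[N]$ that have size at most $pN$ and are unions of at most $2r$ intervals. Then*

$$\sum_{T\in\mathcal F}\Delta(P_T,Q_T)\ \ge\ \Lambda^{-9r}\,\Delta(P,Q)^{2-q}.$$

**Proof:** Fix $x$, omit it from the notation, and take $U$ from Lemma 4.4. The sum in Lemma 4.1 has at most $\Lambda^{r-1}$ terms. Hence for some $J$ and $W$, the set $T=U\cup W$ satisfies

$$|\mu_T|\,G^J_{\bar T}\ \ge\ \Lambda^{-(r-1)}|\mu|.\tag{3}$$

Since $|W|\le r-1$, we have $T\in\mathcal F$.

We now bound $M_T\,G^J_{\bar T}$ from above. Use Lemma 4.4 on $U$, Lemma 4.3 on each block of $W$, and then the concavity of $t^q$:

$$\frac{M_T}{\kappa_T}=\sum_j\pi_j\frac{R_{j,T}}{\kappa_T}\le\Lambda^{3r+1}\sum_j\pi_j\Big(\frac{R_j}K\Big)^q\le\Lambda^{3r+1}\Big(\frac MK\Big)^q .$$

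The set $\bar T$ consists of at most $2r+1$ intervals, and $g_J$ changes value at most $r-1$ times. So $\bar T$ splits into at most $3r$ intervals on each of which $g_J$ is constant. Lemma 4.3 gives $G^J_{\bar T}\le\Lambda^{3r}\kappa_{\bar T}$. As $\kappa_T\kappa_{\bar T}=K$, we obtain

$$M_T\,G^J_{\bar T}\le\Lambda^{6r+1}M^qK^{1-q}.\tag{4}$$

Divide the square of (3) by (4), and then use $\mu^2/M\le M$:

$$\frac{\mu_T^2}{M_T}\,G^J_{\bar T}\ \ge\ \Lambda^{-8r}\,\frac{\mu^2}{M}\Big(\frac MK\Big)^{1-q}\ \ge\ \Lambda^{-8r}\,K\Big(\frac{\mu^2}{MK}\Big)^{2-q}.$$

The pair $(T,J)$ depends on $x$, but summing over all pairs removes this dependence. For every $x$,

$$\sum_{T\in\mathcal F}\ \sum_{|J|<r}\frac{\mu_T^2}{M_T}\,G^J_{\bar T}\ \ge\ \Lambda^{-8r}\,K\Big(\frac{\mu^2}{MK}\Big)^{2-q}.$$

Now sum over $x$. Since $G^J_{\bar T}$ is a probability distribution on the blocks outside $T$, each term on the left sums to $\Delta(P_T,Q_T)$. There are at most $\Lambda^r$ sets $J$. On the right, Jensen's inequality gives

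$$E_K\Big[\Big(\frac{\mu^2}{MK}\Big)^{2-q}\Big]\ge\Big(\sum_x\frac{\mu^2}M\Big)^{2-q}=\Delta(P,Q)^{2-q}.\qquad\square$$

**Theorem 4.6** *For any two distinct $k$-mixtures,*

$$\Delta_p\ \ge\ \frac{\Delta^{2-p}}{\big(50k^2\,(1/p+\ln(1/\Delta))\big)^{26k}}.$$

*In particular, if $\epsilon>0$ and $\Delta_p\le\epsilon$, then $\Delta\le C\,\epsilon^{1/(2-p)}\ln^{26k}(e+1/\epsilon)$.*

**Proof:** Let $\ell=1/p+\ln(1/\Delta)$ and take a random partition into $N=\lceil(3r+1)\ell\rceil$ blocks. Then $q\ge0$ in Lemma 4.5, and $\Delta^{p-q}\ge\Delta^{1/\ell}\ge1/e$. Also $|\mathcal F|\le(N+1)^{4r}\le\Lambda^{4r}$. Taking expectations and using (2),

$$\Delta_p\ge e^{-1}\Lambda^{-13r}\Delta^{2-p}.$$

Since $N\le8k\ell$, we have $\Lambda\le44k^2\ell$, and the first claim follows. The second is immediate if $\epsilon\ge1$ or $\Delta\le\epsilon$. Otherwise $\ln(1/\Delta)\le\ln(1/\epsilon)$, and it follows from the first. $\square$

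The number of examples needed to distinguish two given distributions with error probability $1/3$ is $\Theta(1/h)$. This follows from (1), because $1-h$ is multiplicative over independent examples. So if $m$ complete examples distinguish two $k$-mixtures, then $\tilde O(m^{2-p})$ incomplete examples do.

### 4.6 Passing to the KL-divergence

Let $u=\ln(P/Q)$. The first lemma isolates the large likelihood ratios. (Its proof is in the Appendix.)

**Lemma 4.7** *For any distribution $P$, any positive distribution $Q$ and any $L\ge1$,*

$$KL(P\|Q)\le8L\,\Delta(P,Q)+E_P[(u-L)_+].$$

A very large ratio rules out every component of $Q$, and one block per component is enough to witness this.

**Lemma 4.8** *Let $A=2k\lceil k/p\rceil$. For any two $k$-mixtures and any $L\ge0$,*

$$E_P[(u-L)_+]\le C\big(KL_p(P\|Q)+e^{-L/A}\big).$$

**Proof:** Write $P=\sum_aw_aP_a$ and $Q=\sum_bv_bQ_b$, omitting zero weights. Fix a partition into $N=\lceil k/p\rceil$ blocks. Draw $a$ with probability $w_a$ and then $x\sim P_a$, and define $Y\ge0$ by

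$$e^Y=\frac1{w_a}+\frac{P(x)}{w_aP_a(x)}+\sum_{b,i}\frac{Q_{b,i}(x)}{P_{a,i}(x)}.$$

Then $E[e^Y]\le k(N+2)$. Let $\ell_{b,i}=\ln(P_{a,i}(x)/Q_{b,i}(x))$, so that $\ell_{b,i}\ge-Y$. For each $b$ let $i(b)$ maximize $\ell_{b,i}$, and let $T$ be the set of these blocks. Then $|T|\le k$. For every $b$,

$$u\le Y+\ln\frac1{v_b}+\sum_i\ell_{b,i}\le Y+N\Big(\ln\frac1{v_b}+\ell_{b,i(b)}\Big),$$

and therefore

$$\ln\frac{P_T}{v_bQ_{b,T}}\ \ge\ \ln w_a+\ln\frac1{v_b}+\sum_{i\in T}\ell_{b,i}\ \ge\ \frac{u-Y}N-kY .$$

Let $u_T=\ln(P_T/Q_T)$. Since $Q_T\le k\max_bv_bQ_{b,T}$, we get $u_T\ge(u-Y)/N-kY-\ln k$. Rearranging gives $u\le N(u_T-1)_++A(Y+1)$. Using $y_+\le e^{y-1}$,

$$(u-L)_+\le N\sum_{|T'|\le k}(u_{T'}-1)_++A\,e^{Y-L/A}.$$

Because $t\ln t-t+1\ge t(\ln t-1)_+$, we have $E_P[(u_{T'}-1)_+]\le KL(P_{T'}\|Q_{T'})$. Take expectations over $(a,x)$ and then over a random partition, and apply (2). $\square$

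We can now answer the question of the introduction.

**Theorem 4.9** *Let $P$ and $Q$ be $k$-mixtures and let $\epsilon>0$. If $KL_p(P\|Q)\le\epsilon$, then*

$$KL(P\|Q)\le C\Big(\epsilon+\epsilon^{1/(2-p)}\ln^{26k+1}(e+1/\epsilon)\Big).$$

**Proof:** Apply Lemma 4.7 with $L=A\ln(e+1/\epsilon)$. By (1), $\Delta_p\le\epsilon$, so Theorem 4.6 bounds the first term. By Lemma 4.8 the second term is at most $C\epsilon$. $\square$

### 4.7 Analyzing the likelihood

Let $P=\sum_aw_aP_a$ be the target, with zero weights omitted, and let $\hat Q=\sum_bv_b\hat Q_b$ be the output of the estimator. From here on $i$ denotes a single attribute. Put

$$\lambda=\ln Z,\qquad\Gamma=\ln\frac{8k|\mathcal C|}\delta,\qquad d_a=\min_b\sum_{i=1}^nh(P_{a,i},\hat Q_{b,i}).$$

The usual analysis of maximum likelihood over a finite class (see [BC91]) bounds the Hellinger distance. A direct conversion to KL-divergence would lose a factor of $n$. To avoid this we also show that each component of the target is either light or near a component of the output.

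**Lemma 4.10** *With probability at least $1-\delta$, we have $h_p(P,\hat Q)\le\Gamma/m$ and, for every $a$,*

$$w_a\Big(d_a-\frac{3\lambda}p\Big)_+\le\max\Big\{\frac{2\Gamma}{pm},\ \frac{8n\ln(2k/\delta)}m\Big\}.$$

**Lemma 4.11** *For $L=2\lambda+\lambda^2+54\lambda^2/p$,*

$$E_P\big[(\ln(P/\hat Q)-L)_+\big]\le\frac{2\lambda}m+18\lambda\sum_aw_a\Big(d_a-\frac{3\lambda}p\Big)_+ .$$

Both proofs are in the Appendix.

### 4.8 Combining the bounds

**Theorem 4.12** *Let $P$ be any $k$-mixture on $\{-1,+1\}^n$, let $0<\delta\le1/2$, and let $m\ge n\ln(2/\delta)$. Given $m$ incomplete examples, with probability at least $1-\delta$ the estimator outputs a $k$-mixture $\hat Q$ with*

$$KL(P\|\hat Q)\le C\Big(\frac{n\ln(2/\delta)}m\Big)^{1/(2-p)}(\ln m)^{26k+3}.$$

*Hence $\tilde O(n\ln(2/\delta)/\epsilon^{2-p})$ incomplete examples suffice for accuracy $\epsilon\le1$.*

**Proof:** Let $\xi=n\ln(2/\delta)/m$, so that $1/m\le\xi\le1$. We have $1\le\lambda\le C\ln m$ and $\Gamma/m\le C\lambda\xi$. Assume the event of Lemma 4.10. By (1), $\Delta_p(P,\hat Q)\le C\lambda\xi$, and Theorem 4.6 gives

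$$\Delta(P,\hat Q)\le C\xi^{1/(2-p)}\lambda^{26k+1}.$$

In Lemma 4.11 we have $L\le C\lambda^2$, and the right side is at most $C\lambda^2\xi$. Lemma 4.7 completes the proof. $\square$

## 5 Proof of the lower bounds

### 5.1 Hiding a rare component

Let $0<w\le1/2$ and $L=\ln(1/w)$. We use two facts. First, if $P=(1-w)Q+wR$ then

$$KL(P_S\|Q_S)\le\chi^2(P_S,Q_S)\le w^2\sum_{x_S}\frac{R_S^2}{Q_S}.\tag{5}$$

Second, if $S$ is a $p$-random subset of $n\ge L^2$ attributes, then Hoeffding's lemma gives

$$E\big[w^{-|S|/n}\big]=\big(1-p+pe^{L/n}\big)^n\le e^{pL+L^2/(8n)}\le e^{1/8}w^{-p}.\tag{6}$$

The next theorem shows that the exponent in Theorems 4.6 and 4.9 is optimal for every $k\ge2$. It remains optimal if the weights are equal or, for $k\ge3$, if all attributes are nearly unbiased.

**Theorem 5.1** *For every $0<w\le1/2$ there are pairs of distributions over binary vectors with $KL_p(P\|Q)\le2w^{2-p}$, of each of the following kinds.*

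1. *$P$ is a $2$-mixture, $Q$ is a product distribution, and $\Delta\ge w/20$.*
2. *$P$ and $Q$ are $2$-mixtures with weights $(1/2,1/2)$, and $\Delta\ge w/20$.*
3. *$P$ and $Q$ are $3$-mixtures, every attribute has mean at most $\sqrt{2/L}$ in absolute value in every component, and $\Delta\ge w/(20\sqrt{2L^2+4})$.*

**Proof:** Let $n$ be the least even integer with $n\ge L^2$.

1. Under $Q$ let each attribute be $-1$ with probability $w^{1/n}$. Let $R$ be the point mass at $(-1,\dots,-1)$, and let $P=(1-w)Q+wR$. The sum in (5) equals $w^{-|S|/n}$, so (6) bounds $KL_p$. At $(-1,\dots,-1)$ we have $Q=w$ and $P=(2-w)w$. This point contributes $w(1-w)^2/(6-2w)\ge w/20$ to $\Delta$.

2. Mix the distributions $Q$ and $R$ of part 1 with equal weights, and add an attribute $x_0$. In the first component $x_0=+1$ always. In the second, $x_0=+1$ with probability $2w$ under the new $P$ and with probability $w$ under the new $Q$. At $(+1,-1,\dots,-1)$ the two probabilities are $3w/2$ and $w$, which contributes $w/20$ to $\Delta$.

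   If $x_0$ is hidden, the marginals coincide. If $x_0$ is observed together with a set $S$ of the other attributes, they differ by $w/2$ at exactly two points. These points have $Q$-probabilities at least $w^{|S|/n}/2$ and $1/4$. So $\chi^2\le w^2(w^{-|S|/n}/2+1)$, and (6) applies.

3. Choose $\tau$ with $(1-\tau^2)^{n/2}=w$, so that $\tau^2\le2L/n\le2/L$. Let $Q$ be the equal mixture of the two products whose means are all $+\tau$ and all $-\tau$. Let $R$ be uniform and $P=(1-w)Q+wR$. The arithmetic-geometric mean inequality gives $Q_S\ge w^{|S|/n}R_S$, so (5) and (6) bound $KL_p$.

   On the event $\sum_ix_i=0$ we have $Q=wR$ and $P=(2-w)wR$. This event has $R$-probability at least $1/\sqrt{2n}$, and the calculation of part 1 gives $\Delta\ge w/(20\sqrt{2n})$. $\square$

The logarithmic factors cannot be removed altogether. (The proof is in the Appendix.)

**Lemma 5.2** *For every $p<1$ there are $c>0$ and, for arbitrarily small $\epsilon$, two $3$-mixtures with $KL_p\le\epsilon$ and $\Delta\ge c\,\big(\epsilon\ln^{1-p}(1/\epsilon)\big)^{1/(2-p)}$.*

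### 5.2 Bounding the sample size

To recover the factor $n$ we let the hidden component carry many unknown biases.

**Theorem 5.3** *There is an absolute constant $c>0$ such that the following holds for all $p$, all $0<\epsilon\le1/1400$ and all $n\ge2\ln^2(1/\epsilon)$. Suppose that for every $2$-mixture $P$ on $\{-1,+1\}^n$, a learner given $m$ incomplete examples outputs with probability at least $1/2$ a distribution $\hat Q$, of any form, with $KL(P\|\hat Q)\le\epsilon$. Then $m\ge c\,n/\epsilon^{2-p}$.*

**Proof:** Let $w=700\epsilon$. Divide the attributes into groups of sizes $n_1=\lceil n/2\rceil\ge\ln^2(1/w)$ and $n_2=\lfloor n/2\rfloor\ge52$.

Let $Q$ be the product distribution in which each attribute of the first group is $-1$ with probability $w^{1/n_1}$, and the second group is uniform. For $\sigma\in\{-1,+1\}^{n_2}$, let $R^\sigma$ be the product distribution in which the first group is identically $-1$ and the second has mean $\sigma/\sqrt{n_2}$. Put $P^\sigma=(1-w)Q+wR^\sigma$. By (5) and (6),

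$$KL_p(P^\sigma\|Q)\le w^2\cdot e^{1/8}w^{-p}\,(1+p/n_2)^{n_2}\le4w^{2-p}.\tag{7}$$

By Hoeffding's inequality, a Hamming ball of radius $n_2/4$ contains at most a fraction $e^{-n_2/8}$ of the sign vectors. A greedy choice therefore gives a set $\Sigma$ of at least $e^{n_2/8}$ vectors at pairwise distance at least $n_2/4$. For distinct $\sigma,\sigma'\in\Sigma$,

$$TV(R^\sigma,R^{\sigma'})\ge h(R^\sigma,R^{\sigma'})\ge1-(1-1/n_2)^{n_2/8}\ge1/9 .$$

Thus $TV(P^\sigma,P^{\sigma'})\ge w/9$. The two mixtures differ only where the first group is identically $-1$, an event of probability at most $2w$ under each. By the Cauchy-Schwarz inequality, $\Delta(P^\sigma,P^{\sigma'})\ge(w/9)^2/(2w)$. Hence $h(P^\sigma,P^{\sigma'})\ge w/324>2\epsilon$.

A successful output satisfies $h(P^\sigma,\hat Q)\le\epsilon/2$. By the triangle inequality for $\sqrt h$, this holds for at most one $\sigma\in\Sigma$. So the learner identifies a uniformly chosen $\sigma\in\Sigma$ with probability at least $1/2$. By (7), the mutual information between $\sigma$ and the sample is at most $4mw^{2-p}$. Fano's inequality [CT91] gives

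$$\frac12\le\frac{4mw^{2-p}+\ln2}{n_2/8},$$

and therefore $m\ge n_2/(128\,w^{2-p})$. $\square$

For fixed $k\ge2$, $p$ and $\delta\le1/2$, and for $n\ge2\ln^2(1/\epsilon)$, Theorems 4.12 and 5.3 show that the sample complexity is $\tilde\Theta(n/\epsilon^{2-p})$. We do not know the best power of the logarithm, or whether this sample size can be achieved in polynomial time.

## A Proofs

**Proof of Lemma 4.7:** Let $t=P/Q$ and $\psi(t)=(t-1)^2/(2t+2)$, so that $\Delta=E_Q[\psi(t)]$. We have

$$KL(P\|Q)=E_Q\big[t\min\{\ln t,L\}-t+1\big]+E_P[(u-L)_+].$$

For $t\le3$ the expression in the first expectation is at most $(t-1)^2\le8\psi(t)$. For $t\ge3$ it is at most $Lt\le6L\psi(t)$. $\square$

**Proof of Lemma 4.10:** For $Q\in\mathcal C$ let

$$X_Q=\prod_{t=1}^m\sqrt{Q_{S_t}(x^t)/P_{S_t}(x^t)}.$$

We first show that $X_{\hat Q}>1/2$. Given a probability vector $(y_1,\dots,y_d)$ with $d\le Z$, the integers $\lfloor(Z-d)y_j\rfloor+1$ sum to at most $Z$. Add the remainder to one of them and divide by $Z$. The result is a probability vector of positive multiples of $1/Z$ whose entries are at least $(1-d/Z)y_j$. Rounding all parameters of $P$ in this way gives $Q^*\in\mathcal C$ with

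$$Q^*\ge(1-k/Z)(1-2/Z)^nP\ge\Big(1-\frac1{2m}\Big)P$$

at every point. The same bound holds for all marginals. Hence $X_{\hat Q}\ge X_{Q^*}>1/2$.

Let $m_a$ be the number of examples generated by component $a$, and let

$$\beta_a(Q)=E_{S,\ x\sim P_a}\big[\sqrt{Q_S(x)/P_S(x)}\big]>0 .$$

Then $\sum_aw_a\beta_a(Q)=1-h_p(P,Q)$. By independence,

$$E[X_Q]\le e^{-m\,h_p(P,Q)},\qquad E\big[X_Q\,\beta_a(Q)^{-m_a}\big]=\Big(w_a+\sum_{a'\ne a}w_{a'}\beta_{a'}(Q)\Big)^m\le e^{w_am}.$$

There are at most $2k|\mathcal C|$ of these random variables. By Markov's inequality, with probability at least $1-\delta/2$ none exceeds $e^\Gamma/2$ times its expectation. Since $X_{\hat Q}>1/2$, on this event

$$h_p(P,\hat Q)\le\frac\Gamma m,\qquad m_a\ln\frac1{\beta_a(\hat Q)}\le\Gamma+w_am\quad\text{for all }a.\tag{8}$$

Call $a$ *heavy* if $w_am\ge8\ln(2k/\delta)$. If $a$ is not heavy, the claim follows from $d_a\le n$. By the Chernoff bound, with probability at least $1-\delta/2$ every heavy $a$ has $m_a\ge w_am/2$.

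For heavy $a$, use $P_S\ge w_aP_{a,S}$ and $\sqrt{\hat Q_S}\le\sum_b\sqrt{\hat Q_{b,S}}$ to get

$$\beta_a(\hat Q)\le\frac1{\sqrt{w_a}}\sum_b\prod_{i=1}^n\big(1-p\,h(P_{a,i},\hat Q_{b,i})\big)\le k\sqrt m\,e^{-pd_a}\le e^{\lambda-pd_a}.$$

Together with (8) this gives $pd_a\le\lambda+2+2\Gamma/(w_am)$. Since $\lambda\ge1$, the claim follows. $\square$

**Proof of Lemma 4.11:** Let $s=1/\lambda\le1$. For $0\le t\le Z$ we claim that

$$t^{1+s}-(1+s)t+s\le9(\sqrt t-1)^2.\tag{9}$$

If $t\le4$, then $t^s\le1+s(t-1)$ bounds the left side by $s(t-1)^2\le9(\sqrt t-1)^2$. If $t\ge4$, then $t^s\le e$ bounds it by $(e-1)t\le4(e-1)(\sqrt t-1)^2$.

Draw $a$ with probability $w_a$ and then $x\sim P_a$. Let $b$ attain the minimum in $d_a$, and put

$$\ell=\ln\frac{P_a(x)}{\hat Q_b(x)},\qquad y=\ln\frac{P(x)}{w_aP_a(x)}.$$

Apply (9) to $t=P_{a,i}/\hat Q_{b,i}\le Z$ and average under $\hat Q_{b,i}$. This gives $E_{P_{a,i}}[t^s]\le1+18\,h(P_{a,i},\hat Q_{b,i})$. Multiplying over $i$, we get $E[e^{\ell/\lambda}\mid a]\le e^{18d_a}$. Also $E[e^y]\le k$.

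Since $v_b\ge1/Z$, we have $\ln(P/\hat Q)\le y+\lambda+\ell$. By the choice of $L$,

$$\ln\frac P{\hat Q}-L\ \le\ (y-\lambda)+\lambda\Big(\frac\ell\lambda-18d_a-\lambda\Big)+18\lambda\Big(d_a-\frac{3\lambda}p\Big).$$

Take positive parts and then expectations. As $z_+\le e^z$, the first two terms contribute at most $k/Z+\lambda/Z\le2\lambda/m$. $\square$

**Proof of Lemma 5.2:** Let $B^\theta$ be the product distribution in which each of the $n$ attributes is $+1$ with probability $\theta/n$. For large $\theta$ put

$$w=\theta e^{-\theta},\qquad Q=\tfrac12B^0+\tfrac12B^\theta,\qquad P=(1-w)Q+wB^1 .$$

We fix $\theta$ and let $n\to\infty$.

Consider the event that exactly one attribute is $+1$. Its probability tends to $w/2$ under $Q$ and to $(1-w)w/2+w/e$ under $P$. By data processing, $\Delta\ge w/64$ when $\theta$ and then $n$ are large.

To bound $KL_p$ we use (5). The vector $x_S=(-1,\dots,-1)$ contributes at most $2$ to the sum. At all other vectors we use $Q_S=B^\theta_S/2$. With $\alpha=(1-1/n)^2/(1-\theta/n)$ and $\beta=1/(n\theta)$, they contribute $2\big((\alpha+\beta)^{|S|}-\alpha^{|S|}\big)$. Hence

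$$KL_p\le2w^2\big[1+(1-p+p\alpha+p\beta)^n-(1-p+p\alpha)^n\big]\ \longrightarrow\ 2w^2\big[1+e^{p(\theta-2)}(e^{p/\theta}-1)\big].$$

For large $n$ this is at most $\epsilon=Cw^2e^{p\theta}/\theta=Cw^{2-p}\theta^{p-1}$. As $\theta\to\infty$ we have $\epsilon\to0$ and $\ln(1/\epsilon)=\Theta(\theta)$. Therefore $w\ge c'\big(\epsilon\ln^{1-p}(1/\epsilon)\big)^{1/(2-p)}$ for a constant $c'>0$ that depends only on $p$, and the lemma follows. $\square$
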